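# When Do Bayesian Level-Set Methods Recover Bi-Level Diffusion and Absorption? Rigid Phantoms and a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Bayesian level-set posterior recovers both coefficients of $-\nabla\cdot(a\nabla u)+bu=0$ in dimension $d\ge2$, as the noise vanishes and the optodes fill the boundary. Each coefficient takes two known values, and the true interfaces are smooth and do not cross. The answer depends on the topology of the phantom. If the homogeneous regions in which exactly one coefficient is high have no cavities, then every Gaussian level-set prior of full support is consistent. For separated solid inclusions in a background where both coefficients are low, or both high, we prove a logarithmic stability estimate against all measurable coefficients within the same bounds. This gives a logarithmic contraction rate for the fixed, thresholded Matérn prior. For an absorbing ring, in contrast, honest confidence sets cannot shrink, and some arbitrarily small Gaussian perturbations of the Matérn prior are inconsistent. In the plane the ring is nevertheless identifiable, and an inconsistent prior can even be chosen with smooth sample paths. For a class of phantoms containing all purely absorbing ones, we obtain a necessary and sufficient topological condition for all Gaussian level-set priors of full support to be consistent.

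**AMS classification:** 35R30, 62G20, 62F15, 35B27

## 1. Introduction

Steady-state diffuse optical tomography (DOT) seeks the diffusion and the absorption of a body from light measured on its surface. Abhishek, Strauss and Khan [1] estimate the two coefficients together by thresholding two Gaussian random fields. They prove that the posterior exists and depends continuously on the data at a fixed noise level, and they reconstruct bi-level phantoms numerically. Well-posedness does not say that the posterior lies near the true coefficients, or that its spread can be trusted. These two questions are the subject of this article.

### 1.1. The two-coefficient identification problem

The model is
$$-\nabla\cdot(a\nabla u)+bu=0\quad\text{in }\Omega\subset\mathbb R^d,\qquad a(x)\in\{a_-,a_+\},\quad b(x)\in\{b_-,b_+\},\tag{1.1}$$
with known levels. Arridge and Lionheart [9] observed that the boundary data do not change under
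$$(a,b)\mapsto\big(a\rho^2,\ b\rho^2-\rho\nabla\cdot(a\nabla\rho)\big),\tag{1.2}$$
when $\rho>0$ equals one near $\partial\Omega$. Harrach [19] restored uniqueness for piecewise constant $a$ and piecewise analytic $b$ on piecewise smooth partitions.

A level-set prior, however, puts no bound on the complexity of the interfaces, and fine mixtures of two levels imitate every intermediate value. The relevant question is therefore whether the phantom shares its data with a *ghost*: a different, possibly anisotropic, medium with values between the levels. We call a phantom without ghosts *rigid*.

Call a homogeneous region *concordant* if both coefficients are low there or both are high, and *discordant* otherwise. Under (1.2), the bounds force $|\rho-1|$ to be a supersolution in concordant regions and a subsolution in discordant ones. So $|\rho-1|$ can peak in a concordant island and decay to zero in a discordant shell around it. This is how topology enters.

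### 1.2. The Bayesian approach in the small-noise limit

We use the optode model of [1], with increasingly many optodes and flux patterns on the whole boundary. For phantoms with smooth non-crossing interfaces we prove the following.

1. If no discordant region has a cavity, the phantom is rigid and *every Gaussian level-set prior of full support is consistent* (Theorems 4.5 and 6.2). In the plane it is enough that no discordant region encloses a concordant one.
2. For separated solid inclusions in a concordant background, the Matérn prior contracts at a logarithmic rate, with no rescaling or smoothing (Theorems 4.7 and 6.2). This covers smooth phantoms of both types simulated in [1], where the two anomalies coincide or are apart.
3. If a concordant island is bounded by jumps of $b$ alone, then *honest confidence sets cannot shrink, and some Gaussian level-set priors of full support are inconsistent* (Theorems 4.8 and 6.3). An absorbing ring is the simplest example.

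Under a restriction on the types of nested interfaces, (1) and (3) exhaust all cases. This is the Main Theorem 6.4. The inconsistent priors depend on the phantom and on the sequence of experiments. We do not decide whether the Matérn prior itself is consistent in case (3).

### 1.3. Related research

Bayesian level-set inversion was developed in [21] and applied to impedance tomography in [12]. These papers, like [1] and the recent [28], establish well-posedness. Abraham and Nickl [3] obtain logarithmic contraction for smooth conductivities, using Gaussian priors that are rescaled with the noise level. Afkham, Knudsen, Rasmussen and Tarvainen [4] extend this approach to inclusions. For level sets they use a smoothed threshold, a rescaled prior and a conditional stability estimate. Rescaling cannot help the prior of [1], because the sign of a field is scale invariant. A two-step method with a prior on the boundary operator is analysed in [2]. We know of no earlier consistency theorem at a prescribed phantom for the unmodified level-set prior in DOT.

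Alessandrini and Di Cristo [6] proved logarithmic stability for a conductivity inclusion when *both* inclusions have a priori regularity. A logarithmic modulus is unavoidable in that setting [11]. Faraco and Prats [14] showed that uniform stability of planar conductivities requires a uniform integral modulus of continuity, and homogenization is a known source of instability [5, 13]. In three dimensions even uniqueness is reported to fail for general bounded measurable conductivities [24]. Our estimates are centred at one phantom. They use its extremal values in place of any regularity of the competitor.

Several of our tools are borrowed. Monotonicity inequalities go back to Kang, Seo and Sheen [23] and to Ikehata, and their combination with localized potentials to [16, 19]. Null Lagrangians were used in [22] to bound volume fractions of irregular phases. The test functions in Lemma 4.2 are those of the classical Picone and Agmon identities. We also use the planar theorem of [10], quantitative Runge approximation in the manner of [25], and standard testing arguments [17]. Electrode limits like Lemma 3.3 appear in [20], and building a bad prior by successive small perturbations is in the spirit of Freedman [15].

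### 1.4. Organization

Section 2 sets up the problem and Section 3 collects preliminary results. Section 4 contains the deterministic theory. The priors are described in Section 5 and the posteriors are analysed in Section 6. Examples and a conclusion follow in Sections 7 and 8.

## 2. Mathematical formulation of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth connected boundary. Fix $0<a_-<a_+$ and $0<b_-<b_+$. Let $\mathcal R$ be the set of measurable pairs $m=(A,B)$ with $A$ symmetric,
$$a_-I\le A\le a_+I,\qquad b_-\le B\le b_+ .$$
Let $\mathcal B\subset\mathcal R$ consist of the scalar bi-level pairs in (1.1). We write $\|\cdot\|_1$ for the $L^1(\Omega)$ norm. The true medium is $m_0=(a_0,b_0)\in\mathcal B$.

On a smooth domain $U\subset\Omega$, put $\mathcal E_m(u,v)=\int_U A\nabla u\cdot\nabla v+Buv$. An *$m$-solution* is a function $u\in H^1(U)$ with $\mathcal E_m(u,v)=0$ for all $v\in H^1_0(U)$. Its *flux* is $A\nabla u\cdot\nu$ on $\partial U$. The Dirichlet-to-Neumann map is $\Lambda^U_m$ and its inverse is $N_m^U$. We omit $U$ when $U=\Omega$, and set
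$$\delta(m,m')=\|N_m-N_{m'}\|_{L^2(\partial\Omega)\to L^2(\partial\Omega)}.$$
Constants implicit in $\lesssim$ never depend on the competing media in $\mathcal R$.

**The measurements.** In the $n$-th experiment, $\partial\Omega$ is partitioned into sets $E_l$ of diameter at most $h_n$. Each contains an optode $O_l$ with $|O_l|\ge c_0h_n^{d-1}$, where $c_0>0$ is fixed. As in [1], a flux pattern $(F_l)$ determines an $m$-solution $u$ and readings $(U_l)$ through
$$u+2A\nabla u\cdot\nu=U_l\ \text{ on }O_l,\qquad A\nabla u\cdot\nu=0\ \text{ off }\textstyle\bigcup_l O_l,\qquad -\displaystyle\int_{O_l}A\nabla u\cdot\nu=F_l.\tag{2.1}$$
Unique solvability follows from the Lax–Milgram lemma, exactly as in [1].

Let $Y_1,Y_2,\dots$ be an orthonormal Laplace–Beltrami eigenbasis of $L^2(\partial\Omega)$, ordered by eigenvalue, and let $g_j=Y_j/j$. We apply the patterns $F_l^{(j)}=-\int_{E_l}g_j$ for $j\le J_n$. The readings form a vector $\mathcal G_n(m)$ in the Euclidean space with squared norm $\sum_{j,l}|E_l|\,|U^{(j)}_l|^2$. The data are
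$$y_n=\mathcal G_n(m)+\epsilon_n\xi,\qquad\text{where}\quad \lambda_n:=\epsilon_n+h_n+J_n^{-1}\to0,\tag{2.2}$$
$\epsilon_n>0$, and $\xi$ is a standard Gaussian vector in that space. For sets $E_l$ of equal size, this includes independent errors of fixed variance in each reading. We write $P_m$ and $\mathbb E_m$ for the law of $y_n$ and its expectation.

**Definition 2.1.** A medium $m_0\in\mathcal B$ is *rigid* if $m\in\mathcal R$ and $N_m=N_{m_0}$ imply $m=m_0$.

**Definition 2.2.** A *regular phantom* is a medium $m_0\in\mathcal B$ whose jump set is a finite union of disjoint, closed, connected, smooth hypersurfaces in $\Omega$. These are its *interfaces*, and one or both coefficients jump across each. The components of their complement are the *cells*.

A cell is *concordant* if $m_0$ equals $(a_-,b_-)$ or $(a_+,b_+)$ on it, and *discordant* otherwise. For a cell $\omega$, let $\hat\omega$ be the domain inside its outer boundary. The components of $\hat\omega\setminus\bar\omega$ are the *cavities* of $\omega$, and $\omega$ *encloses* the cells in them. A *core* is a domain $\hat\omega$, where $\omega$ is discordant and is enclosed by no discordant cell.

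A regular phantom is *simple* if the cell adjacent to $\partial\Omega$ is concordant and no other cell has a cavity.

We use two conditions on regular phantoms.

**(R)** Each core $D$ satisfies at least one of the following:

- (a) $m_0$ is constant on $D$;
- (b) $d=2$ and every cell in $D$ is discordant;
- (c) $d=2$, $b_0$ is constant on $D$, and $b_+\le\beta_0$, where $\beta_0=\beta_0(\Omega,a_\pm)>0$ is given by Proposition 4.4.

**(G)** There is a nonempty family of concordant cells such that the interior $S$ of the union of their closures satisfies $S\Subset\Omega$, and only $b_0$ jumps across $\partial S$.

## 3. Preliminary results

The operators $N_m$ are symmetric, positive and uniformly bounded from $H^{-1/2}$ to $H^{1/2}$. If $u$ and $u'$ are solutions in $U$ for $m$ and $m'$, with fluxes $g$ and $g'$, then
$$\int_U(A-A')\nabla u\cdot\nabla u'+(B-B')uu'=\langle(\Lambda^U_m-\Lambda^U_{m'})u,u'\rangle=\langle g,(N^U_{m'}-N^U_m)g'\rangle.\tag{3.1}$$
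By the Meyers estimate for Neumann problems [18], $\|u\|_{W^{1,p}(\Omega)}\lesssim\|g\|_{L^2(\partial\Omega)}$ for some $p>2$. Hölder's inequality in (3.1) then gives
$$\delta(m,m')\lesssim\|m-m'\|_1^{\theta},\qquad\theta=1-2/p.\tag{3.2}$$

Write $m_k\rightharpoonup m$ if $A_k$ H-converges to $A$ and $B_k\to B$ weakly-\*. We use these standard facts [8, 26].

- **(H1)** Every sequence in $\mathcal R$ has a subsequence converging in this sense to an element of $\mathcal R$. H-limits are local. If $u_k\rightharpoonup u$ in $H^1$ and $\nabla\cdot(A_k\nabla u_k)$ is bounded in $L^2$, then $A_k\nabla u_k\rightharpoonup A\nabla u$ in $L^2$.
- **(H2)** Weak-\* limits of $A_k$ are at least $A$, and weak-\* limits of $A_k^{-1}$ are at least $A^{-1}$.
- **(H3)** Every $m\in\mathcal R$ with scalar $A$ is the limit of a sequence in $\mathcal B$. This follows from the local character of the G-closure, since isotropic two-phase composites attain all intermediate values.
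- **(H4)** If $d=2$ and scalars $a_k$ H-converge to a scalar $A$, then $1/a_k$ H-converges to $1/A$.

**Lemma 3.1.** *If $m_k\rightharpoonup m$, then $\delta(m_k,m)\to0$.*

*Proof.* Let $f_k\rightharpoonup f$ in $L^2(\partial\Omega)$. The $m_k$-solutions with fluxes $f_k$ are bounded in $H^1$. By (H1) and Rellich's theorem they converge weakly to the $m$-solution with flux $f$. Hence $N_{m_k}f_k\to N_mf$ in $L^2$. Since $N_m$ is compact, norm convergence follows. ∎

**Lemma 3.2.** *If $m_0$ is rigid, $m_k\in\mathcal R$ and $\delta(m_k,m_0)\to0$, then $\|m_k-m_0\|_1\to0$.*

*Proof.* By (H1), Lemma 3.1 and rigidity, $m_k\rightharpoonup m_0$. The sign of $B_k-b_0$ is prescribed at each point, so its weak convergence to zero is convergence in $L^1$. By (H2), the nonnegative matrices $a_+I-A_k$ tend weakly to zero on $\{a_0=a_+\}$, and so do $a_-^{-1}I-A_k^{-1}$ on $\{a_0=a_-\}$. Taking traces gives convergence in $L^1$. ∎

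The distance seen by the experiments is
$$\delta_*(m,m')=\Big(\sum_{j\ge1}\|(N_m-N_{m'})g_j\|_{L^2}^2\Big)^{1/2}.$$

**Lemma 3.3.** *There are $c,C>0$ such that $\delta_*\lesssim\delta\lesssim\delta_*^{\,c}$, and such that for $0<r\le1$ the set $\mathcal R$ is covered by $\exp(Cr^{-C})$ balls of $\delta_*$-radius $r$. Moreover, uniformly in $n$,*
$$|\mathcal G_n(m)-\mathcal G_n(m')|\lesssim\delta(m,m'),\qquad\Big||\mathcal G_n(m)-\mathcal G_n(m')|-\delta_*(m,m')\Big|\lesssim\lambda_n^{1/2}.\tag{3.3}$$

*Proof.* By Weyl's law, $N_m$ differs by $O(k^{-1/(2d-2)})$ in norm from its compression to the span of $Y_1,\dots,Y_k$. Thus $\delta\lesssim k\delta_*+k^{-1/(2d-2)}$. Optimizing in $k$ gives the comparison, and discretizing the $k\times k$ compressions gives the covering bound.

Fix a pattern $g$, and let $q$ be the flux in (2.1). It is supported on the optodes, $(2+N_m)q=U_l$ on $O_l$, and $\int_{E_l}q=\int_{E_l}g$. Let $\bar g$ equal $|O_l|^{-1}\int_{E_l}g$ on $O_l$ and zero off the optodes. Then $\langle(2+N_m)q,q-\bar g\rangle=0$, so $\|q\|\lesssim\|\bar g\|\lesssim\|g\|$ in $L^2$.

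If $q'$ corresponds to $m'$, then similarly $\langle(2+N_m)q-(2+N_{m'})q',q-q'\rangle=0$. Hence $\|q-q'\|\lesssim\delta(m,m')\|g\|$. Let $Pw$ be the step function equal on $E_l$ to the mean of $w$ over $O_l$. The readings form the step function $2P\bar g+PN_mq$, which gives the first bound in (3.3).

The double-integral form of the $H^{1/2}$ norm yields
$$\|w-Pw\|_{L^2}^2\le\sum_l|O_l|^{-1}\iint_{E_l\times E_l}|w(x)-w(x')|^2\lesssim h_n\|w\|_{H^{1/2}}^2.$$
Since $q-g$ is orthogonal to step functions, $\|q-g\|_{H^{-1/2}}\lesssim h_n^{1/2}\|g\|$. Therefore $\|PN_mq-N_mg\|\lesssim h_n^{1/2}\|g\|$. The term $2P\bar g$ does not depend on $m$. Summing over the patterns and using $\sum_{j>J_n}j^{-2}\le J_n^{-1}$ gives the second bound. ∎

**Lemma 3.4.** *Let $m_0\in\mathcal B$, $m\in\mathcal R$, and let $u$ be an $m_0$-solution in $U$ with flux $g$. Let $X$ be either $\langle g,(N^U_{m_0}-N^U_m)g\rangle$ or $\langle(\Lambda^U_m-\Lambda^U_{m_0})u,u\rangle$. Then*
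$$\int_U(a_0-a_0^2A^{-1})\nabla u\cdot\nabla u+\Big(b_0-\frac{b_0^2}{B}\Big)u^2\le X\le\int_U(A-a_0)\nabla u\cdot\nabla u+(B-b_0)u^2.\tag{3.4}$$
*If $m_0$ is constant and concordant on a smooth open set $\omega\subset U$, then, with $|\cdot|$ the matrix absolute value,*
$$\int_\omega|A-a_0|\nabla u\cdot\nabla u+|B-b_0|u^2\lesssim|X|+\|u\|^2_{H^1(U\setminus\bar\omega)}.\tag{3.5}$$

*Proof.* We have
$$\langle g,N^U_mg\rangle=\max_v\big(2\mathcal E_{m_0}(u,v)-\mathcal E_m(v,v)\big),\qquad\langle\Lambda^U_mu,u\rangle=\min_{v\in u+H^1_0}\mathcal E_m(v,v).$$
The choice $v=u$ gives the upper bounds. Completing the square gives
$$2\mathcal E_{m_0}(u,v)-\mathcal E_m(v,v)\le\int_U a_0^2A^{-1}\nabla u\cdot\nabla u+b_0^2u^2/B,$$
and hence the lower bounds. For (3.5), use the lower bound if $m_0=(a_-,b_-)$ on $\omega$ and the upper bound otherwise. ∎

**Lemma 3.5.** *Let $W\Subset U$ be smooth and open, with $U\setminus\bar W$ connected. Suppose $m$ is constant and scalar on $U\setminus\bar W$. Then every $m$-solution in $W$ is an $H^1(W)$-limit of $m$-solutions in $U$.*

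*Proof.* Let $\ell\in H^1(W)^*$ annihilate the solutions in $U$. Choose $z\in H^1_0(U)$ with $\mathcal E_m(z,v)=\ell(v)$ for $v\in H^1_0(U)$. Both sides vanish on solutions, so the identity holds for all $v\in H^1(U)$. Thus $z$ has zero Cauchy data on $\partial U$, and it vanishes on $U\setminus\bar W$ by unique continuation. Hence $z\in H^1_0(W)$, and $\ell$ annihilates every solution in $W$. ∎

## 4. Rigid phantoms and ghosts

### 4.1. Concordant cells and homogeneous cores

Concordant cells can be removed one at a time, starting from the outside.

**Lemma 4.1.** *Let $\omega$ be a concordant cell of a regular phantom $m_0$. If $m\in\mathcal R$ and $\Lambda_m^{\hat\omega}=\Lambda_{m_0}^{\hat\omega}$, then $m=m_0$ on $\omega$, and $\Lambda^V_m=\Lambda^V_{m_0}$ for every cavity $V$ of $\omega$.*

*Proof.* Let $Q\Subset\omega$ be a ball and let $\kappa^2=b_0/a_0$ on $\omega$. By Lemma 3.5, there are $m_0$-solutions in $\hat\omega$ that tend to $e^{\kappa x_i}$ on $Q$ and to zero on the cavities. Inequality (3.5), for $i=1,\dots,d$, gives $m=m_0$ on $Q$. So $m=m_0$ on $\omega$.

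By (3.1), the integral of $(A-a_0)\nabla u\cdot\nabla u'+(B-b_0)uu'$ over the cavities now vanishes for all $m$-solutions $u$ and $m_0$-solutions $u'$ in $\hat\omega$. Lemma 3.5 applies to both media, so this extends to all solutions in the cavities. Using (3.1) on each cavity finishes the proof. ∎

In a discordant cell the two terms in (3.4) have opposite signs, and this argument fails. We use nonlinear test functions instead.

**Lemma 4.2.** *Let $m_1=(a_1,b_1)\in\mathcal B$ be constant, $\kappa^2=b_1/a_1$ and $u_i=e^{\kappa x_i}$. For every smooth domain $D\subset\Omega$ and every $m\in\mathcal R$,*
$$\|m-m_1\|_{L^1(D)}\lesssim\sum_{i=1}^d\sum_\pm\big|\langle(\Lambda^D_m-\Lambda^D_{m_1})u_i,u_i^{\pm1}\rangle\big|,$$
*with a constant independent of $D$.*

*Proof.* For concordant $m_1$ this follows from (3.5). Otherwise fix $i$, write $u=u_i$, and let $\mathbf e$ be the $i$-th unit vector.

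Let $v$ be the $m$-solution in $D$ with boundary values $u$. Then $1\lesssim v\lesssim1$. The upper bound is the maximum principle. For the lower bound, extend $m$ to a large ball, and compare $v$ with a multiple of a positive solution there, to which Harnack's inequality applies.

Put $p=\nabla\log v$. Since $\mathcal E_{m_1}(u,1/u)=0$, we have
$$X:=\langle(\Lambda^D_m-\Lambda^D_{m_1})u,1/u\rangle=\mathcal E_m(v,1/v)=\mathcal E_m(v,v/u^2).$$

Suppose $m_1=(a_-,b_+)$. The first expression is $\int_D (B-Ap\cdot p)$. Also $\int_D(p-\kappa\mathbf e)=0$, because $\log v=\kappa x_i$ on $\partial D$. Hence
$$-X=\int_D(b_+-B)+(A-a_-)p\cdot p+a_-|p-\kappa\mathbf e|^2\gtrsim\int_D(b_+-B)+(A-a_-)\mathbf e\cdot\mathbf e .$$

Suppose $m_1=(a_+,b_-)$. With $q=Ap$, the second expression gives
$$X=\int_D\frac{v^2}{u^2}\Big[(B-b_-)+(A^{-1}-a_+^{-1})q\cdot q+\frac{|q-a_+\kappa\mathbf e|^2}{a_+}\Big]\gtrsim\int_D(B-b_-)+(A^{-1}-a_+^{-1})\mathbf e\cdot\mathbf e .$$

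In both cases every term is nonnegative. Summing over $i$ proves the lemma. ∎

### 4.2. Inhomogeneous cores in the plane

We use the following theorem of Astala, Lassas and Päivärinta [10, Theorem 1]. Let $D$ be a bounded simply connected planar domain. Suppose two bounded, symmetric, uniformly positive conductivities $\sigma_0,\sigma$ have the same Dirichlet-to-Neumann map on $\partial D$. Then
$$\sigma\circ T=\frac{\nabla T\,\sigma_0\,\nabla T^\top}{\det\nabla T}$$
for a quasiconformal map $T:D\to D$ that is the identity on $\partial D$.

In the next two results $d=2$, $D\subset\Omega$ is smooth and simply connected, and $m_0\in\mathcal B$ is merely measurable.

**Lemma 4.3.** *Let $m\in\mathcal R$ and $\Lambda^D_m=\Lambda^D_{m_0}$. There are a map $T$ as above and a positive $\rho\in H^1(D)\cap C(\bar D)$, with $\rho=1$ on $\partial D$, such that, for $J=\det\nabla T$,*
$$A\circ T=a_0\rho^2J^{-1}\nabla T\,\nabla T^\top,\tag{4.1}$$
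$$\int_Da_0\nabla\rho\cdot\nabla\zeta=\int_Df\zeta\quad(\zeta\in H^1\cap L^\infty),\qquad f=\frac{(B\circ T)J}{\rho}-b_0\rho.\tag{4.2}$$
*If $A$ is scalar, then $T$ is the identity. If $\rho\equiv1$, or if $m\in\mathcal B$, then $m=m_0$ on $D$.*

*Proof.* Let $w$ and $w_0$ be the solutions for $m$ and $m_0$ with boundary value 1. They are positive and continuous on $\bar D$. For bounded $v\in H^1(D)$,
$$\mathcal E_m(wv,wv)=\int_Dw^2A\nabla v\cdot\nabla v+\langle\Lambda^D_m1,v^2\rangle.$$
Minimizing over $v$ with a given smooth trace shows that $w^2A$ and $w_0^2a_0$ have the same conductivity Dirichlet-to-Neumann map. The quoted theorem gives (4.1) with $\rho=w_0/(w\circ T)$. Here we use that quasiconformal changes of variables preserve $H^1\cap L^\infty$ and null sets.

Test the equation for $w$ with $(\zeta/w_0)\circ T^{-1}$ and change variables. Test the equation for $w_0$ with $\rho\zeta/w_0$. The boundary terms agree, so
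$$\int_Da_0\rho^2\nabla\frac{w_0}{\rho}\cdot\nabla\frac{\zeta}{w_0}+\frac{(B\circ T)J}{\rho}\zeta=\int_Da_0\nabla w_0\cdot\nabla\frac{\rho\zeta}{w_0}+b_0\rho\zeta .$$
The gradient term on the right exceeds the one on the left by $a_0\nabla\rho\cdot\nabla\zeta$. This proves (4.2).

If $A$ is scalar, then $T$ is conformal by (4.1), and hence is the identity. In general, let $K\ge1$ be the ratio of the singular values of $\nabla T$. The eigenvalues of $A\circ T$ are $a_0\rho^2K^{\pm1}$, so almost everywhere
$$K\le\rho^2\ \text{ on }\{a_0=a_-\},\qquad K\le\rho^{-2}\ \text{ on }\{a_0=a_+\}.\tag{4.3}$$
If $\rho\equiv1$, then $K=1$, so $T$ is the identity and (4.1)–(4.2) give $m=m_0$. If $m\in\mathcal B$, then the continuous function $\rho^2=A/a_0$ takes finitely many values, so $\rho\equiv1$. ∎

In particular, *every planar bi-level medium is identifiable within $\mathcal B$*.

**Proposition 4.4.** *There is $\beta_0=\beta_0(\Omega,a_\pm)>0$ with the following property. Suppose that $m_0$ is discordant almost everywhere in $D$, or that $b_0$ is constant on $D$ and $b_+\le\beta_0$. Then $m\in\mathcal R$ and $\Lambda^D_m=\Lambda^D_{m_0}$ imply $m=m_0$ on $D$.*

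*Proof.* It suffices to show that $\rho\equiv1$. Since $T-\mathrm{id}\in H^1_0(D)$,
$$\int_D\det(\nabla T-I)=0.\tag{4.4}$$

*The discordant case.* Put $s=\sqrt J$. The trace of $\nabla T$ is at most the sum of its singular values. By (4.3), this sum is $s(K^{1/2}+K^{-1/2})\le s(\rho+\rho^{-1})$. Therefore
$$\det(\nabla T-I)\ge(s-\rho)(s-\rho^{-1})=\tfrac12(1-\rho^{-2})(J-\rho^2)+\tfrac12(1+\rho^{-2})(s-\rho)^2.\tag{4.5}$$

Define $k(t)=(t-t^{-1})/(2b_+)$ for $t\ge1$, and $k(t)=(t-t^{-1})/(2b_-)$ for $t\le1$. Where $\rho>1$, (4.3) forces $a_0=a_-$, so $b_0=b_+\ge B\circ T$. Where $\rho<1$, we get $b_0=b_-\le B\circ T$. In both cases
$$f\,k(\rho)\le\tfrac12(1-\rho^{-2})(J-\rho^2).$$
Take $\zeta=k(\rho)$ in (4.2). With (4.4) and (4.5), this gives $\int_Da_0k'(\rho)|\nabla\rho|^2\le0$. Since $k'>0$, we have $\rho\equiv1$.

*The case of constant $b_0$.* Here all constants depend only on $\Omega$ and $a_\pm$. Stampacchia's $L^2\to L^\infty$ estimate for the Dirichlet problem gives $0\le1-w\lesssim b_+$, and the same for $w_0$. So $\|\rho-1\|_\infty\lesssim b_+$ when $b_+$ is small. By (4.4) and (4.3),
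$$\int_D|\nabla T-I|^2=\int_D\big(|\nabla T|^2-2J\big)\le\int_DJ(\rho-\rho^{-1})^2\lesssim\int_D(1+|\nabla T-I|^2)(\rho-1)^2 .$$
For small $b_+$ we absorb the gradient term. This gives $\|\nabla T-I\|_{L^2}\lesssim\|\rho-1\|_{L^2}$, and hence $\|J-1\|_{L^1}\lesssim\|\rho-1\|_{L^2}$.

The function $f-b_0(J/\rho-\rho)$ has one sign, and $\int_Df=0$ by (4.2). Thus $\|f\|_{L^1}\le2b_+\|J/\rho-\rho\|_{L^1}$. The dual form of Stampacchia's estimate now gives
$$\|\rho-1\|_{L^2}\lesssim\|f\|_{L^1}\lesssim b_+\|\rho-1\|_{L^2}.$$
So $\rho\equiv1$ if $b_+$ is small enough. ∎

**Theorem 4.5.** *A regular phantom satisfying (R) is rigid. If $d=2$, every $m_0\in\mathcal B$ that is discordant almost everywhere is also rigid.*

*Proof.* Let $N_m=N_{m_0}$. Apply Lemma 4.1 repeatedly, moving inward from $\partial\Omega$ until a discordant cell is reached. We obtain $m=m_0$ outside the cores, and $\Lambda^D_m=\Lambda^D_{m_0}$ for each core $D$. Lemma 4.2 or Proposition 4.4 gives $m=m_0$ on $D$. The last statement is Proposition 4.4 with $D=\Omega$. ∎

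### 4.3. A logarithmic estimate with no regularity of the competitor

Let $m_0$ be simple, with inclusions $D_1,\dots,D_M$ and union $D$. Write $D^h$ for the $h$-neighbourhood of $D$, and $Q(x,r)$ for a ball. Extend all media to $\mathbb R^d$ by the background value of $m_0$, and let $G_m=(-\nabla\cdot A\nabla+B)^{-1}$ on $\mathbb R^d$. Fix a ball $Q_0$ at distance at least 1 from $\Omega$. Below, $h$ is small and no constant depends on it.

**Lemma 4.6.** *There are $\mu,C>0$ such that the following holds with $\vartheta=h^\mu$. Let $W=D^h$, or $W=D\cup Q(x,h/4)$ with $x\in\Omega\setminus D^h$. Let $W'$ be the $h/4$-neighbourhood of $W$. Suppose $m$ equals the background outside $W$, and $v$ is an $m$-solution in $W'$ with $\|v\|_{H^1(W')}\le1$. Then for every $t\in(0,1)$ there is $f\in L^2(Q_0)$ with*
$$\|f\|_{L^2}\lesssim h^{-C}t^{-1},\qquad\|G_mf-v\|_{H^1(W)}\lesssim h^{-C}t^\vartheta .$$

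*Proof.* Cut $v$ off across the shell $\Sigma=\{h/8\le\operatorname{dist}(\cdot,W)\le h/4\}$. This gives $v=G_mf_*$ on $W$, with $f_*$ supported in $\Sigma$ and $\|f_*\|_{L^2}\lesssim h^{-2}$.

For $\ell\in H^1(W)^*$ put $z=G_m\ell$. Then $\|z\|_{H^1}\lesssim\|\ell\|$ and $\ell(G_mf)=\int fz$. Outside $\bar W$ we have $\Delta z=\kappa^2z$, with the background value of $\kappa$. There the three-ball inequality [7] holds: for a fixed $\tau\in(0,1)$ and all $r\le1$,
$$\|z\|_{L^2(Q(y,2r))}\lesssim\|z\|^\tau_{L^2(Q(y,r))}\|z\|^{1-\tau}_{L^2(Q(y,4r))}.$$

The exterior of $D$ is smooth and connected, and the extra ball lies at least three radii away from $D$. Hence every point of $\Sigma$ is reached from $Q_0$ by a chain of $O(\log(1/h))$ balls whose fourfold dilates avoid $W$. Each ball lies in the double of its predecessor, and the last has radius comparable to $h$. Iterating along these chains and covering $\Sigma$ by $O(h^{-d})$ final balls gives
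$$\|z\|_{L^2(\Sigma)}\lesssim h^{-C}\|\ell\|^{1-\vartheta}\|z\|_{L^2(Q_0)}^{\vartheta}.$$
Consequently
$$|\ell(v)|=\Big|\int f_*z\Big|\lesssim h^{-C}\big(t^\vartheta\|\ell\|+t^{-1}\|z\|_{L^2(Q_0)}\big).$$
The bracket is the support function of the closed convex set
$$\{v_1+G_mf|_W:\ \|v_1\|_{H^1(W)}\le t^\vartheta,\ \|f\|_{L^2(Q_0)}\le t^{-1}\}.$$
The Hahn–Banach theorem completes the proof. ∎

**Theorem 4.7.** *For a simple phantom $m_0$ there are $C,\gamma>0$ such that*
$$\|m-m_0\|_1\le C|\log\delta|^{-\gamma}\qquad\text{whenever } m\in\mathcal R,\ \ 0<\delta\le\tfrac12\ \text{ and }\ \delta(m,m_0)\le\delta .$$

*Proof.* We may assume that $\delta$ is small. We apply Lemma 4.6 only to media that are constant near $\partial\Omega$. For these, the flux of $G_mf$ on $\partial\Omega$ has $L^2$ norm $\lesssim\|f\|_{L^2}$, by interior regularity.

*Step 1: the background.* Let $Q=Q(x,h/4)$ with $x\in\Omega\setminus D^h$. Apply Lemma 4.6 to $m_0$, with $t=\delta^{1/4}$, $v=e^{\kappa x_i}$ near $Q$, and $v=0$ near $D$. Inserting $u=G_{m_0}f$ in (3.5) and summing over $i$ gives
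$$\|m-m_0\|_{L^1(Q\cap\Omega)}\lesssim h^{-C}(t^{2\vartheta}+\delta t^{-2})\lesssim h^{-C}\delta^{\vartheta/2}.$$
Covering by such balls gives the same bound on $\Omega\setminus D^h$, with a larger $C$. Let $\tilde m$ equal $m$ on $D^h$ and $m_0$ elsewhere. By (3.2),
$$\delta(\tilde m,m_0)\lesssim h^{-C}\delta_1,\qquad\delta_1=\delta^{\theta\vartheta/2}.$$

*Step 2: moving the data inward.* Fix $j$ and let $U=D_j^{2h}$. Let $m_j$ be the constant value of $m_0$ on $D_j$, and let $u_i$ be its exponentials from Lemma 4.2. Let $v$ and $v'$ be the solutions in $U$ for $\tilde m$ and $m_0$, with boundary values $u_i$ and $u_i^{\pm1}$. Set them equal to zero near the other inclusions. Their $H^1$ norms are uniformly bounded, because they minimize energy.

Approximate both by Lemma 4.6, with $W=D^h$ and $t=\delta_1^{1/4}$. The difference $\tilde m-m_0$ is supported in $D^h$. Comparing (3.1) on $U$ with (3.1) on $\Omega$ therefore gives
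$$\big|\langle(\Lambda^U_{\tilde m}-\Lambda^U_{m_0})u_i,u_i^{\pm1}\rangle\big|\lesssim h^{-C}(t^\vartheta+\delta_1t^{-2})\lesssim h^{-C}\delta^{\theta\vartheta^2/8}.$$

*Step 3: the inclusions.* In $U$, the media $m_0$ and $m_j$ differ on a set of measure $O(h)$. Apply (3.4) with reference medium $m_j$ and polarize. This gives $|\langle(\Lambda^U_{m_0}-\Lambda^U_{m_j})u_i,u_i^{\pm1}\rangle|\lesssim h$. Lemma 4.2 on $U$, together with Steps 1 and 2, now yields
$$\|m-m_0\|_1\lesssim h+h^{-C}\delta^{\theta h^{2\mu}/8}.$$
Take $h=|\log\delta|^{-\gamma}$ with $\gamma=1/(4\mu)$. ∎

### 4.4. Construction of a ghost

**Theorem 4.8.** *Let $m_0$ be a regular phantom satisfying (G). There is a scalar $m^*=(A^*,B^*)\in\mathcal R$ with $N_{m^*}=N_{m_0}$. On some ball $Q_*$ centred on $\partial S$, the coefficient $a_0$ is constant, and $A^*$ and $B^*$ take values in compact subintervals of $(a_-,a_+)$ and $(b_-,b_+)$. Consequently there are $m_k=(a_k,b_k)\in\mathcal B$ with*
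$$m_k\rightharpoonup m^*,\qquad\delta(m_k,m_0)\to0,\qquad\int_{Q_*}|b_k-b_0|\to\int_{Q_*}|B^*-b_0|>0.\tag{4.6}$$

*Proof.* Let $s$ be the distance to the interfaces, and let $\tau>0$ be small. In disjoint collars define
$$p=\begin{cases}1-\big(1-s/(\tau a_0)\big)_+^2&\text{on both sides of each interface inside }S,\\[2pt] 1-\tfrac12(1-s/\tau)_+^2&\text{along }\partial S,\text{ inside }S,\\[2pt] \tfrac12(1-s/\tau)_+^2&\text{along }\partial S,\text{ outside }S.\end{cases}$$
Elsewhere set $p=1$ in $S$ and $p=0$ outside $S$. For small $\tau$, we have $\Delta p\le0$ in the cells of $S$. In the outer collar $\{0<s<\tau\}$ of $\partial S$ we have $\Delta p\ge1/(2\tau^2)>3b_+/a_-$.

Let $\varsigma=1$ where $a_0=a_-$, and $\varsigma=-1$ where $a_0=a_+$. Put $\rho=1+t\varsigma p$ with $0<t\le\frac12$. Across $\partial S$, the function $p$ is $C^1$ and $a_0$ does not jump. At an interface inside $S$ both coefficients jump. There $p=0$, $a_0\partial_sp=2/\tau$ on both sides, and both $\varsigma$ and $\nabla s$ change sign. So $\rho$ and $a_0\nabla\rho$ are continuous, and $\nabla\cdot(a_0\nabla\rho)\in L^\infty$.

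Define $m^*$ from $m_0$ by (1.2). Since $\rho=1$ near $\partial\Omega$, integration by parts gives $\mathcal E_{m^*}(u/\rho,v/\rho)=\mathcal E_{m_0}(u,v)$. So the boundary data agree.

It remains to check the bounds. Where $p>0$, the difference $A^*-a_0$ has the sign $\varsigma$. Also
$$B^*-b_0=t\varsigma\rho\,\big[b_0(1+\rho^{-1})p-a_0\Delta p\big].$$
The bracket is positive in the cells of $S$, which are concordant. It is negative in the outer collar, which is discordant. In both cases $B^*$ moves from $b_0$ toward the other level. All changes are $O(t)$, so $m^*\in\mathcal R$ for small $t$.

Any ball $Q_*$ of radius $\tau/2$ centred on $\partial S$ has the stated properties. Finally, (4.6) follows from (H3) and Lemma 3.1, because $|B-b_0|$ is an affine function of $B\in[b_-,b_+]$. ∎

## 5. The level-set priors

For $\phi=(\phi_1,\phi_2)\in C(\bar\Omega)^2$, define $H(\phi)=(a,b)\in\mathcal B$ by setting $a=a_+$ exactly where $\phi_1>0$, and $b=b_+$ exactly where $\phi_2>0$. By dominated convergence, $H$ is continuous into $L^1$ at every $\phi$ whose components have null zero sets.

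**Definition 5.1.** A *Gaussian level-set prior* is the law $\Pi$ of $H(\phi)$, where $\phi_1$ and $\phi_2$ are independent Gaussian elements of $C(\bar\Omega)$ with full support. It is a *Matérn prior* if they are centred Matérn fields. Priors never depend on $n$.

We use two facts about a Matérn field of smoothness $\nu>0$ [27]. Its Cameron–Martin space is $H^{\nu+d/2}(\Omega)$. Its centred sup-norm balls of radius $t\le1$ have probability at least $\exp(-Ct^{-d/\nu})$.

**Lemma 5.2.** *Every Gaussian level-set prior satisfies $\Pi(\delta_*(m,m_0)\le r)>0$ for all $m_0\in\mathcal B$ and $r>0$. For a Matérn prior and a regular phantom, this probability is at least $\exp(-Cr^{-C})$ when $r\le1$.*

*Proof.* Approximate the sign patterns of $m_0$ in measure by nonzero polynomials. The map $H$ is continuous at such a pair, so full support and (3.2) give the first claim.

A regular phantom equals $H(\phi^0)$ for a smooth $\phi^0$ with $|\{|\phi_i^0|\le t\}|\lesssim t$. Then $\|\phi-\phi^0\|_\infty\le t$ implies $\delta_*(H(\phi),m_0)\lesssim t^\theta$. By the Cameron–Martin inequality, shifting a centred ball by $\phi^0$ reduces its probability by at most a constant factor. ∎

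## 6. Likelihood and the limit of the posterior

For a prior $\Pi$ on $\mathcal R$, the posterior is
$$\Pi(dm\mid y_n)\propto\exp\Big(-\frac{|y_n-\mathcal G_n(m)|^2}{2\epsilon_n^2}\Big)\Pi(dm).$$
We call $\Pi$ *consistent at $m_0$* if
$$\mathbb E_{m_0}\int\|m-m_0\|_1\,\Pi(dm\mid y_n)\to0.\tag{6.1}$$

Fix $0<\alpha<\frac12$. Sets $\mathcal C_n=\mathcal C_n(y_n)\subset\mathcal B$ are *honest* if $\liminf_n\inf_{m\in\mathcal B}P_m(m\in\mathcal C_n)\ge1-\alpha$. They *shrink at $m_0$* if their $L^1$ diameter tends to zero in $P_{m_0}$-probability.

**Lemma 6.1.** *There is $\beta\in(0,\frac12)$ such that the following holds for large $n$ and $\lambda_n^\beta\le r\le1$. Some estimator $\hat m$ satisfies*
$$P_m\big(\delta_*(\hat m,m)>13r\big)\le e^{-7r^2/\epsilon_n^2}\qquad\text{for all }m\in\mathcal R.$$
*For every prior $\Pi$ on $\mathcal R$,*
$$\mathbb E_{m_0}\Pi\big(\delta_*(m,m_0)>26r\mid y_n\big)\le\frac{3\,e^{-r^2/(2\epsilon_n^2)}}{\Pi(\delta_*(m,m_0)\le r)}.\tag{6.2}$$

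*Proof.* Put $x=r^2/\epsilon_n^2$. For small $\beta$, Lemma 3.3 shows that $\mathcal R$ has a $3r$-net with at most $e^x$ points, and that the error in (3.3) is at most $r$. Let $\hat m$ minimize $|y_n-\mathcal G_n(\cdot)|$ over the net.

Some net point has data within $4r$ of $\mathcal G_n(m)$. A net point whose data are farther than $12r$ can beat it only if $y_n$ lies in a half-space at distance at least $4r$ from $\mathcal G_n(m)$. This has probability at most $e^{-8x}$, and a union bound gives the first claim.

Let $v_m=\mathcal G_n(m)-\mathcal G_n(m_0)$. Under $P_{m_0}$ the likelihood ratio is
$$L(m)=\exp\big(\langle\xi,v_m\rangle/\epsilon_n-|v_m|^2/(2\epsilon_n^2)\big).$$
Let $\pi>0$ be the denominator in (6.2). On the corresponding ball, $|v_m|\le2r$. Jensen's inequality on this ball and a Gaussian tail bound give $\int L\,d\Pi\ge\pi e^{-4x}$, except on an event of probability at most $e^{-x/2}$.

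The event $\{\delta_*(\hat m,m_0)\le13r\}$ fails with $P_{m_0}$-probability at most $e^{-7x}$. It has $P_m$-probability at most $e^{-7x}$ whenever $\delta_*(m,m_0)>26r$. By Fubini's theorem, the left side of (6.2) is at most $e^{-x/2}+e^{-7x}+e^{-3x}/\pi$. ∎

**Theorem 6.2.** *Let $m_0$ be rigid. Then every Gaussian level-set prior is consistent at $m_0$, and there are honest confidence sets that shrink at $m_0$. If $m_0$ is a simple phantom and $\Pi$ is a Matérn prior, then for large $n$*
$$\mathbb E_{m_0}\int\|m-m_0\|_1\,\Pi(dm\mid y_n)\le C|\log\lambda_n|^{-\gamma},$$
*with $\gamma$ as in Theorem 4.7. The expected $L^1$ error of the posterior mean of $m$ obeys the same bound.*

*Proof.* By Lemma 5.2 and (6.2), the posterior concentrates on every fixed $\delta_*$-ball about $m_0$. By Lemmas 3.2 and 3.3, these balls shrink to $m_0$ in $L^1$. This proves (6.1).

Take $r=\lambda_n^\beta$ in Lemma 6.1. The sets $\{m\in\mathcal B:\delta_*(m,\hat m)\le13r\}$ are honest, and they shrink at $m_0$ for the same reason.

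For the rate, take $r=\lambda_n^{\beta'}$ with $\beta'>0$ small. By Lemma 5.2, the right side of (6.2) is $O(\lambda_n)$. Where $\delta_*(m,m_0)\le26r$, Lemma 3.3 and Theorem 4.7 give $\|m-m_0\|_1\lesssim|\log\lambda_n|^{-\gamma}$. The last claim follows from Jensen's inequality. ∎

**Theorem 6.3.** *Let $m_0$ be a regular phantom satisfying (G). There is $\eta>0$ such that the following hold for every sequence of experiments (2.2).*

*(a) All honest confidence sets satisfy $\liminf_nP_{m_0}(\operatorname{diam}\mathcal C_n\ge\eta)\ge1-2\alpha$.*

*(b) Given a Matérn prior, there are centred Gaussian level-set priors, with covariance kernels arbitrarily close to its kernels in the sup norm, such that*
$$\liminf_{n\to\infty}\ \mathbb E_{m_0}\Pi\big(\|b-b_0\|_1\le\eta\mid y_n\big)=0.\tag{6.3}$$

*(c) If $d=2$, then (6.3) also holds for some centred Gaussian level-set prior with sample paths in $C^\infty(\bar\Omega)$.*

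*Proof.* Take $m^*$, $Q_*$ and $m_k$ from Theorem 4.8, and put $\mathrm{err}(m)=\int_{Q_*}|B-b_0|$. This functional is continuous under $\rightharpoonup$.

Exchange the two levels in each component of $m_k$. After passing to a subsequence, the resulting media converge to some $m^\flat=(A^\flat,B^\flat)$, where $B^\flat=b_++b_--B^*$. If $d=2$, then (H4) gives $A^\flat=a_+a_-/A^*$. Choose $\eta$ so that
$$\mathrm{err}(m)>2\eta\quad\text{whenever }B|_{Q_*}\in\{b_-,\,b_+,\,B^*,\,B^\flat\}.\tag{6.4}$$
If $d=2$, we decrease $\eta$ once more in Step 3.

For fixed $n$, (3.3) and (4.6) show that $P_{m_k}\to P_{m_0}$ in total variation. So for suitable $k=k(n)\to\infty$, an honest set contains both $m_0$ and $m_k$ with $P_{m_0}$-probability at least $1-2\alpha-o(1)$. This proves (a).

For (b) and (c), fix a continuous $\chi$ with $\mathbf 1_{[0,\eta]}\le\chi\le\mathbf 1_{[0,2\eta)}$, and set
$$\Theta_n(\Pi)=\mathbb E_{m_0}\int\chi(\mathrm{err}(m))\,\Pi(dm\mid y_n).$$
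By (3.3) and dominated convergence, $\Theta_n$ is continuous under convergence in law of the pair $(N_m,\mathrm{err}(m))$. We show that a small perturbation of the fields makes $\Theta_n$ small for some large $n$, and then iterate.

*Step 1: limits of perturbed fields.* Let $w>0$ be continuous on $\bar\Omega$. Let $s_i^k=\pm1$ be the sign pattern of the $i$-th component of $m_k$. Suppose continuous functions $\psi_i^k$ satisfy $\psi_i^k-ws_i^k\to0$ in measure.

For $f\in C(\bar\Omega)^2$ and $t\in\mathbb R^2$, define $M(f,t)\in\mathcal R$ as follows. Its $i$-th component is the upper level on $\{f_i>|t_i|w\}$ and the lower level on $\{f_i<-|t_i|w\}$. On the remaining *middle set*, it is the $i$-th component of $m^*$ if $t_i\ge0$, and of $m^\flat$ if $t_i<0$.

Suppose the sets $\{|f_i|=|t_i|w\}$ are null, $f^k\to f$ uniformly, and $t^k\to t$. Let $m^{(k)}=H\big((f_i^k+t_i^k\psi_i^k)_{i=1,2}\big)$. Then
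$$\delta\big(m^{(k)},M(f,t)\big)\to0,\qquad\mathrm{err}(m^{(k)})\to\mathrm{err}(M(f,t)).\tag{6.5}$$
Indeed, outside a set of vanishing measure, $m^{(k)}$ agrees with the medium obtained by thresholding $f_i+t_iws_i^k$. That medium converges to $M(f,t)$ by locality. Now apply (3.2) and Lemma 3.1.

*Step 2: one perturbation for (b).* Let each $\phi_i$ be the given Matérn field plus an independent centred Gaussian field, with $\phi_1$ and $\phi_2$ independent. Take $w=1$ and $|\psi^k_i|\le1$. Let $t_1,t_2$ be new independent $N(0,\sigma^2)$ variables, with any $\sigma>0$.

Let $\Pi_k$ be the law of $H((\phi_i+t_i\psi_i^k)_i)$, and let $\Pi_*$ be the law of $M(\phi,t)$. By Fubini's theorem, the sets $\{|\phi_i|=|t_i|\}$ are almost surely null. So (6.5) gives $\Theta_n(\Pi_k)\to\Theta_n(\Pi_*)$ as $k\to\infty$.

Let $Z=\{m:N_m=N_{m_0}\}$. Then $\Pi_*(Z)>0$, because $M(\phi,t)=m^*$ when $\|\phi_i\|_\infty<t_i$ for both $i$. We claim that
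$$\Pi_*\big(Z\cap\{\mathrm{err}<2\eta\}\big)=0.\tag{6.6}$$
By (6.4), $\mathrm{err}<2\eta$ almost surely forces $\phi_2-|t_2|$ or $\phi_2+|t_2|$ to change sign in $Q_*$. Let $E$ be the event that such a sign change occurs and $M(\phi,t)\in Z$.

At a point of $E$, add a constant $c\ne0$ to $\phi_2$. This leaves $A$ unchanged. It moves $B$ in one direction everywhere, and strictly on an open subset of $Q_*$. Solutions with flux 1 are positive, so by (3.1) the number $\langle1,N_m1\rangle$ changes. Thus each line $\{\phi_2+c:c\in\mathbb R\}$ meets $E$ at most once.

By Fubini's theorem, some translate of $E$ by a constant has probability zero. Constants lie in the Cameron–Martin space of $\phi_2$, so $E$ itself has probability zero. This proves (6.6).

The likelihood ratio $L$ equals 1 on $Z$, by (3.3), and has $P_{m_0}$-mean 1 everywhere. Hence (6.6) and (6.2) give, for every $r\in(0,1]$,
$$\limsup_n\Theta_n(\Pi_*)\le\frac{\Pi_*\big(0<\delta_*(m,m_0)\le26r\big)}{\Pi_*(Z)}.$$
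Letting $r\to0$ shows that $\Theta_n(\Pi_*)\to0$. Choosing first $n$ and then $k$ large makes $\Theta_n(\Pi_k)$ as small as we wish.

*Step 3: one perturbation for (c).* After a rotation, an arc of $\partial S\cap Q_*$ lies on a graph $x_2=g(x_1)$ with $g\in C^\infty(\mathbb R)$. Let $\mathcal P$ be the space of polynomials in the coordinates $(x_1,\ x_2-g(x_1)+e^{x_1})$, and let $w=e^{x_1}$.

The space $\mathcal P$ is dense in $C(\bar\Omega)$, so we may choose $\psi_i^k\in\mathcal P\setminus\{0\}$. Since the exponential is transcendental, no nonzero element of $\mathcal P$ vanishes on the arc. Also, $f+tw$ has a null zero set for every nonzero $(f,t)\in\mathcal P\times\mathbb R$.

If $m\in Z$ is scalar, Lemma 4.3 shows that $A=a_0\rho^2$ is continuous on $Q_*$, and that $A|_{Q_*}$ determines $B|_{Q_*}$. So $\mathrm{err}$ takes at most four values on the scalar $m\in Z$ with
$$A|_{Q_*}\in\{a_-,\,a_+,\,A^*,\,A^\flat\}.\tag{6.7}$$
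Decrease $\eta$ so that each nonzero one of these values exceeds $2\eta$.

Let $V\subset\mathcal P$ be finite-dimensional. We claim that there is $r\in(0,1]$ such that, for all large $k$, every $m=H((f_i+t_i\psi_i^k)_i)$ with nonzero $(f_i,t_i)\in V\times\mathbb R$ satisfies
$$\mathrm{err}(m)\le2\eta\ \Longrightarrow\ \delta_*(m,m_0)>26r.\tag{6.8}$$

Suppose not. Since $H$ is scale invariant, we may normalize $\|f_i\|_\infty+|t_i|=1$. Compactness and (6.5) then give a scalar medium $(A,B)=M(f,t)\in Z$ with $\mathrm{err}\le2\eta$. On $Q_*$, the function $A$ is continuous, while $A^*$ and $A^\flat$ stay away from $a_\pm$. So (6.7) holds, and the choice of $\eta$ gives $B=b_0$ on $Q_*$.

Since $B^*$ and $B^\flat$ avoid $b_\pm$ on $Q_*$, the middle set of $f_2$ is null there. Hence $f_2$ is positive almost everywhere on one side of $\partial S\cap Q_*$, and negative on the other. So $f_2$ is a nonzero element of $\mathcal P$ that vanishes on the arc. This contradiction proves (6.8).

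Now let $\phi_1,\phi_2$ be independent centred Gaussian elements of $V$. Fix $k$ so large that (6.8) holds and $\delta_*(H(\psi^k),m_0)<r$. Define $\Pi_k$ as in Step 2. The map $H$ is continuous at $\psi^k$, and with positive probability $t_i>0$ and $\phi_i/t_i$ is small. So $\Pi_k(\delta_*(m,m_0)\le r)>0$. By (6.2) and (6.8), $\Theta_n(\Pi_k)\to0$ as $n\to\infty$. Here $k$ was chosen before $\sigma$, so the perturbation can be made small in any $C^j$ norm.

*Step 4: iteration.* For (b), start from the Matérn fields and apply Step 2 repeatedly. For (c), start from constant Gaussian fields and apply Step 3 repeatedly. In case (c), before each application, add to each field a small independent Gaussian multiple of the next monomial in $\mathcal P$.

At stage $j$ we obtain fields $\phi^{(j)}$ and an index $n_j>n_{j-1}$ at which $\Theta_{n_j}<1/j$. The zero sets of $\phi^{(j)}$ are almost surely null. By continuity of $H$ and $\Theta_{n_j}$, the inequality therefore survives every further perturbation of sufficiently small expected sup norm.

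Choose all later variances small enough to respect these tolerances. In case (c), also require the terms added at stage $j$ to have expected $C^j$ norm at most $2^{-j}$. The series then converge to independent centred Gaussian fields.

In case (b), the limit fields have full support because the Matérn fields do. Their kernels differ from the Matérn kernels by at most the sum of the added variances. In case (c), the limit fields are smooth, and their supports contain $\mathcal P$ and hence are full. In both cases $\Theta_{n_j}(\Pi)<1/j$ for all $j$, which implies (6.3). ∎

**Theorem 6.4 (Main Theorem).** *Let $m_0$ be a regular phantom. Assume that no interface inside a core carries a jump of $a_0$ alone. If $d\ge3$, assume also that $a_0$ and $b_0$ never jump in opposite directions across the same interface. Then, for every sequence of experiments (2.2), the following are equivalent.*

1. *No discordant cell encloses a concordant cell.*
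2. *The phantom $m_0$ is rigid.*
3. *If $m_k\in\mathcal B$ and $\delta(m_k,m_0)\to0$, then $\|m_k-m_0\|_1\to0$.*
4. *Every Gaussian level-set prior is consistent at $m_0$.*
5. *There are honest confidence sets that shrink at $m_0$.*

*Without the assumptions on the jumps, (R) still implies statements 2–5, and (G) implies that all of 2–5 fail.*

*Proof.* Under (R), statements 2–5 follow from Theorem 4.5, Lemma 3.2 and Theorem 6.2. Under (G), they fail by Theorems 4.8 and 6.3.

Suppose statement 1 holds. Then every cell in a core is discordant, which gives (R) when $d=2$. Between adjacent discordant cells the coefficients jump in opposite directions. So when $d\ge3$ each core is a single cell, and (R) holds again.

Suppose statement 1 fails. Then some core contains a concordant cell. Take all cells that can be reached from it through adjacent concordant cells, and form $S$ as in (G). The outer cell of the core is discordant, so $S$ is compactly contained in the core. Each component of $\partial S$ separates a concordant cell from a discordant one, so exactly one coefficient jumps across it. By assumption that coefficient is $b_0$. Hence (G) holds. ∎

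## 7. Examples

Take the background $(a_-,b_-)$, as in [1]. Let $D_a=\{a_0=a_+\}$ and $D_b=\{b_0=b_+\}$ be smooth open sets compactly contained in $\Omega$.

| Phantom | Setting | Statements 2–5 of Theorem 6.4 |
|---|---|---|
| Solid inclusions, coinciding or apart | $d\ge2$ | hold, with a logarithmic rate for Matérn priors |
| $D_a=D_b$, of any topology | $d\ge2$ | hold |
| $D_a=\emptyset$ | $d\ge2$ | hold if and only if $\Omega\setminus\overline{D_b}$ is connected |
| Nested balls $D_b\Subset D_a$ | $d\ge2$ | fail |
| Nested discs $D_a\Subset D_b$ | $d=2$, $b_+\le\beta_0$ | hold |
| $D_a$ a ring, $D_b=\emptyset$ | $d=2$, $b_+\le\beta_0$ | hold |

The last two phantoms are rigid although they violate statement 1. The assumption on jumps of $a_0$ alone therefore cannot be dropped from Theorem 6.4.

In the third row the true diffusion is constant, but the ghost of an absorbing ring has increased diffusion in and around the hole. This ghost is a form of cross-talk between the two unknowns.

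## 8. Conclusion

For bi-level coefficients, identifiability does not guarantee that a Bayesian level-set posterior finds the truth. Rigidity does, and for the class of phantoms in Theorem 6.4 it is equivalent to a topological condition. For smooth solid inclusions that coincide or are apart, the fixed Matérn prior used in [1] recovers both coefficients at a logarithmic rate. An absorbing ring has a ghost, which rules out honest shrinking confidence sets and makes some Gaussian level-set priors inconsistent.

Three questions remain open. We have not classified crossing interfaces, or the nested phantoms that satisfy neither (R) nor (G). We have not optimized the exponent $\gamma$. Finally, we do not know whether the unperturbed Matérn prior is consistent at an absorbing ring.
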